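# Hybrid algorithms for mixed equilibrium problems and nonexpansive semigroups with a black-box resolvent: a sharp accuracy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid algorithms for a mixed equilibrium problem and a nonexpansive semigroup use a resolvent built from a $\sigma$-strongly convex kernel with $\nu$-Lipschitz derivative. We drop the usual assumption that this resolvent is firmly nonexpansive, and study all algorithms that see the equilibrium problem and the kernel only through resolvent values. Suppose that a common solution lies in the unit ball, and put $\varepsilon_*=(\nu-\sigma)/(2\sqrt{\sigma\nu})$. Every residual $\varepsilon>\varepsilon_*$ can be reached with a number of evaluations independent of the dimension. For fixed $\varepsilon<\varepsilon_*$, the number needed in $\mathbb R^d$ is exponential in $d$, even with randomization. For quadratic kernels the threshold is the same, but the growth below it is at least linear and at most polynomial. The polynomial bound comes from a randomized algorithm for monotone variational inequalities over the common fixed points of mappings that are nonexpansive for different unknown inner products of bounded condition number. In infinite dimension, a deterministic algorithm that converges to a solution for all consistent data exists if and only if $\sigma=\nu$.

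**Keywords:** mixed equilibrium problem; nonexpansive semigroup; variational inequality; Bregman resolvent; oracle complexity

## 1 Introduction

Let $H$ be a real Hilbert space with closed unit ball $\mathbb B$, and let $C\subset H$ be nonempty, closed and convex. We write $P_C$ for the metric projection. Let $\varphi:C\to\mathbb R$ be convex, and let $\Theta:C\times C\to\mathbb R$ satisfy $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$. The mixed equilibrium problem asks for a point of
$$\Omega=\{x\in C:\ \Theta(x,z)+\varphi(z)-\varphi(x)\ge0\ \text{ for all }z\in C\}.$$

A nonexpansive semigroup $\mathcal S=\{S(s):s\ge0\}$ consists of nonexpansive self-mappings of $H$ with $S(0)=I$, $S(s+t)=S(s)S(t)$ and continuous orbits. Its common fixed point set is $F(\mathcal S)$. Given a monotone operator $F$, one seeks
$$x^*\in\Gamma:=\Omega\cap F(\mathcal S)\quad\text{with}\quad\langle Fx^*,x^*-u\rangle\le0\quad\text{for all }u\in\Gamma.\tag{1.1}$$

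Fix $0<\sigma\le\nu$. A *kernel* is a differentiable, $\sigma$-strongly convex function $K:H\to\mathbb R$ whose derivative is $\nu$-Lipschitz. It is *quadratic* if $K'$ is affine. For $r>0$, the resolvent $J$ sends $x\in H$ to the point $y\in C$ satisfying
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'y-K'x,z-y\rangle\ge0\quad\text{for all }z\in C.\tag{1.2}$$

Yamada [1] introduced hybrid steepest descent for variational inequalities over fixed point sets, and Yang et al. [2] treated semigroups. Ceng and Yao [3] combined resolvents of type (1.2) with nonexpansive mappings. Jiang and Wang [4] joined these approaches to obtain two algorithms for (1.1), in which the equilibrium problem and the kernel enter only through $J$.

The theorems of [4] assume that $J$ is firmly nonexpansive. They also allow a function $\xi(z,y)$ in place of $z-y$ in (1.2). For the standard choice $z-y$, which we use throughout, they require $\sigma\ge\nu$. This forces $K$ to be $\frac\sigma2\|\cdot\|^2$ plus an affine function. Thus they leave open the case in which the resolvent and the semigroup belong to different geometries.

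We determine what algorithms of this black-box kind can achieve in that case. The governing quantity is
$$\varepsilon_*=\frac{\nu-\sigma}{2\sqrt{\sigma\nu}},$$
the tangent of the angle in the classical Kantorovich inequality. When $\Gamma$ meets the unit ball of $\mathbb R^d$, the number of evaluations that a randomized algorithm needs to reach a fixed residual $\varepsilon$ behaves as follows (Theorem 3.1).

| | quadratic kernels | all kernels |
|---|---|---|
| $\varepsilon>\varepsilon_*$ | bounded in $d$ | bounded in $d$ |
| $0<\varepsilon<\varepsilon_*$ | between linear and polynomial in $d$ | exponential in $d$ |

The polynomial bound holds for any finite family of mappings, each nonexpansive for its own unknown inner product of bounded condition number. It also gives an approximate solution of the variational inequality (Theorem 3.2). In infinite dimension, the condition $\sigma\ge\nu$ is necessary for the existence of any deterministic black-box algorithm that always converges to a point of $\Gamma$, even weakly (Theorem 3.3).

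Bregman resolvents, and families of operators that share one Bregman geometry, are treated in [5, 6]. Exponential lower bounds for general Lipschitz mappings go back to [7], and Diakonikolas [8] gives dimension-free guarantees for mildly expansive mappings. In our setting both solution sets are convex and each problem separately is easy, so the obstruction comes from combining them.

Our quadratic examples encode a linear equation whose adjoint is unavailable. Particular projection and Krylov methods are known to fail for such equations [9, 10]. We use the resisting oracle method of [11], the relaxation step of [12], and the idea of obtaining separation from membership tests [13, 14]. The reductions in [13, 14] need an accurate membership oracle and a known interior ball. Neither is available here, and constructing substitutes is the main work in Theorem 3.2.

## 2 Preliminaries

Data are *admissible* if (1.2) is solvable for every $x$ and $\Gamma\ne\emptyset$. We do not impose the weak-to-strong continuity of $K'$ used in [3, 4]. It is automatic in finite dimension and incompatible with strong convexity in infinite dimension. Put
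$$Ax=\int_0^1S(s)x\,ds,\qquad \operatorname{res}(x)=\|x-Jx\|+\|x-Ax\|.$$

An *algorithm* knows $\sigma$ and $\nu$ and evaluates $J$ and $A$ at adaptively chosen points. It has no other access to $C,\Theta,\varphi,K$. Answers are exact, and computation between evaluations is unrestricted. Randomized algorithms are assumed measurable. In all lower bounds the semigroup is fixed and may be known completely.

Let $N(d,\varepsilon)$ be the least number of evaluations with which a randomized algorithm returns a point with $\operatorname{res}(x)\le\varepsilon$, with probability at least $2/3$, for all admissible data in $\mathbb R^d$ with $\Gamma\cap\mathbb B\ne\emptyset$. Define $N_{\rm quad}(d,\varepsilon)$ in the same way for quadratic kernels.

**Lemma 2.1** *The mapping $J$ is single-valued and $\operatorname{Fix}J=\Omega$. If $K'$ is affine with linear part $M$, then $J$ is firmly nonexpansive for the norm $\|x\|_M=\langle Mx,x\rangle^{1/2}$. For every kernel, if $p\in\Omega$ and $g=x-Jx\ne0$, then*
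$$\Big\langle\frac g{\|g\|},x-p\Big\rangle\ge\|g\|-\varepsilon_*\|x-p\|.\tag{2.1}$$

*Proof* Let $y,y'$ solve (1.2) for $x,x'$. Testing each inequality at the other solution and adding gives
$$\langle(K'x-K'y)-(K'x'-K'y'),\,y-y'\rangle\ge0.$$
This yields uniqueness and the assertion about $M$. The identity $\operatorname{Fix}J=\Omega$ follows from (1.2). Taking $x'=y'=p$, we see that $a=K'x-K'Jx$ satisfies $\langle a,Jx-p\rangle\ge0$.

Both $K-\frac\sigma2\|\cdot\|^2$ and $\frac\nu2\|\cdot\|^2-K$ are convex. By the Baillon–Haddad theorem [15, Chapter 18], $K'-\frac{\sigma+\nu}2I$ is therefore $\frac{\nu-\sigma}2$-Lipschitz. Hence the angle between $a$ and $g$ is acute, with sine at most $(\nu-\sigma)/(\nu+\sigma)$. So $a$ is a positive multiple of $g/\|g\|+h$, where $h\perp g$ and $\|h\|\le\varepsilon_*$. Thus $\langle g/\|g\|+h,x-p\rangle\ge\|g\|$, which gives (2.1). □

**Lemma 2.2** *If $p\in F(\mathcal S)$, then $\operatorname{Fix}A=F(\mathcal S)$ and*
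$$\langle x-Ax,x-p\rangle\ge\tfrac12\|x-Ax\|^2.\tag{2.2}$$
*For every closed subspace $V$ of even or infinite codimension, there is a nonexpansive semigroup with $F(\mathcal S)=V$ and $A=P_V$.*

*Proof* Inequality (2.2) restates $\|Ax-p\|\le\|x-p\|$. If $Ax=x$, then
$$\int_0^1\|S(s)x-x\|^2ds=\int_0^1\|S(s)x-p\|^2ds-\|x-p\|^2\le0,$$
so $x\in F(\mathcal S)$. The reverse inclusion is immediate. For the last assertion, split $V^\perp$ into orthogonal planes. Let $S(s)$ fix $V$ and rotate each plane through the angle $2\pi s$. □

**Lemma 2.3** *Let $H=V\oplus W$ be an orthogonal sum, let $b\in W$, and let $B:V\to W$ be linear with $\|B\|\le\varepsilon_*$. Take $\Theta=0$, $\varphi=0$ and $C=\{(v,b-Bv):v\in V\}$. Then there is a quadratic kernel for which*
$$J(v,w)=(v,b-Bv).$$

*Proof* Put $s=(\nu-\sigma)/(\nu+\sigma)$, so that $(1-s^2)\varepsilon_*^2=s^2$. Define
$$E=\begin{pmatrix}s^2I&(1-s^2)B^*\\(1-s^2)B&-s^2I\end{pmatrix},\qquad M=\frac{\sigma+\nu}2(I+E).$$
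The operator $E^2$ is block diagonal, with norm at most $s^4+(1-s^2)^2\varepsilon_*^2=s^2$. Hence $\sigma I\preceq M\preceq\nu I$, and $K(x)=\frac12\langle Mx,x\rangle$ is a kernel. The vector $M(0,w)$ is a multiple of $(B^*w,w)$, which is orthogonal to every $(v,-Bv)$. This verifies (1.2). □

We also use three known results.

**Lemma 2.4** [16] *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

**Lemma 2.5** [17] *There is an absolute constant $c$ such that, for $0<\rho<1$, the unit ball of $\mathbb R^d$ can be covered by at most $c\,d^{5/2}\rho^{-d}$ balls of radius $\rho$.*

**Lemma 2.6** [1, 18] *Let $T:H\to H$ be nonexpansive with a fixed point. Let $F$ be $\eta$-strongly monotone and $\kappa$-Lipschitz, and let $0<\mu<2\eta/\kappa^2$. Then the iterates $x_{n+1}=(I-\frac\mu{n+1}F)Tx_n$ converge strongly to the solution of the variational inequality for $F$ over $\operatorname{Fix}T$.*

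## 3 Main results

**Theorem 3.1** *Let $d\ge4$.*

(i) *If $\varepsilon>\varepsilon_*$, then*
$$N(d,\varepsilon)\le2+\frac{18}{(\varepsilon-\varepsilon_*)^2}.$$
*A deterministic algorithm attains this bound in every Hilbert space.*

(ii) *If $0<\varepsilon<\varepsilon_*$, then, with $c_1$ depending only on $\varepsilon_*$,*
$$\left(\frac{1+\varepsilon_*^2}{1+\varepsilon^2}\right)^{(d-3)/2}-1\le N(d,\varepsilon)\le c_1d^{9/2}\left(\frac{\varepsilon_*}{\varepsilon}\right)^d.$$

(iii) *If $0<\varepsilon<\varepsilon_*$, then*
$$\frac{d-3}3\left(1-\frac{\varepsilon^2}{\varepsilon_*^2}\right)-1\le N_{\rm quad}(d,\varepsilon)\le\operatorname{poly}(d,\nu/\sigma,1/\varepsilon).$$

*Proof* **Step 1. The upper bounds in (i) and (ii).** Suppose that the starting point is within distance $\rho$ of some $p\in\Gamma$, and that $\Delta=(\varepsilon-\varepsilon_*\rho)/3>0$. If $\operatorname{res}(x)>\varepsilon$, then
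$$\|x-Jx\|>\varepsilon_*\rho+\Delta\quad\text{or}\quad\|x-Ax\|>2\Delta.$$
Let $e$ be the unit vector along $x-Jx$ in the first case, and along $x-Ax$ otherwise. Replace $x$ by $x-\Delta e$.

As long as $\|x-p\|\le\rho$, (2.1) and (2.2) give $\langle e,x-p\rangle\ge\Delta$. Each step therefore lowers $\|x-p\|^2$ by at least $\Delta^2$. The method succeeds within $2+2\rho^2/\Delta^2$ evaluations, and $\rho=1$ gives (i).

For (ii), take $\rho=\frac d{d+1}\frac\varepsilon{\varepsilon_*}$. Run the method for at most $2+18d^2/\varepsilon_*^2$ evaluations from each center supplied by Lemma 2.5. One of the runs succeeds.

**Step 2. A kernel that hides a segment.** Fix $\varepsilon<h<\varepsilon_*$. Let $V$ have codimension two, and take the semigroup of Lemma 2.2. Choose $z_0\in V^\perp$ with $\|z_0\|=h$. For a unit vector $\theta\in V$, take
$$C=[z_0,\theta],\qquad\Theta=0,\qquad\varphi=0.$$
Then $\Gamma=\{\theta\}$. Put $w=(\theta-z_0)/\sqrt{1+h^2}$. Let $Q$ be the circular cone with axis $w$ and half-angle $\beta$, where $\tan\beta=\sqrt{\sigma/\nu}$. Define
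$$K(z_0+z)=\frac\sigma2\|z\|^2+\frac{\nu-\sigma}2\operatorname{dist}(z,Q)^2.$$
This is a kernel, with $K'(z_0+z)=\sigma P_Qz+\nu(z-P_Qz)$. The resolvent exists because (1.2) is the optimality condition for minimizing $K-\langle K'x,\cdot\rangle$ over $C$. Moreover, $J(z_0+z)=z_0$ exactly when $\langle K'(z_0+z),w\rangle\le0$.

Let $\vartheta$ be the angle between $z$ and $w$. If $2\beta\le\vartheta\le\beta+\pi/2$, then
$$\langle K'(z_0+z),w\rangle=\|z\|\big(\sigma\cos(\vartheta-\beta)\cos\beta-\nu\sin(\vartheta-\beta)\sin\beta\big)\le0.$$
For larger $\vartheta$ we have $P_Qz=0$, and the sign is the same. Since $\cos2\beta=\varepsilon_*/\sqrt{1+\varepsilon_*^2}$, it follows that
$$J(z_0+z)\ne z_0\quad\Longrightarrow\quad\langle z,w\rangle>\frac{\varepsilon_*}{\sqrt{1+\varepsilon_*^2}}\|z\|.\tag{3.1}$$

**Step 3. The lower bound in (ii).** Choose $\theta$ uniformly at random. Fix $z$, write $P_Vz=\|P_Vz\|\omega$ with a unit vector $\omega\in V$, and put $s=\max\{\langle\theta,\omega\rangle,0\}$. By Cauchy–Schwarz,
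$$\langle z,w\rangle\le\|z\|\sqrt{\frac{s^2+h^2}{1+h^2}}.$$
By (3.1), $J(z_0+z)\ne z_0$ therefore forces $\theta$ into the cap about $\omega$ of angular radius $\alpha<\pi/2$, where $\sin^2\alpha=(1+h^2)/(1+\varepsilon_*^2)$. This cap has measure
$$\frac{\int_0^\alpha\sin^{d-4}t\,dt}{2\int_0^{\pi/2}\sin^{d-4}t\,dt}\le\frac12\sin^{d-3}\alpha,$$
as the substitution $\sin t=\sin\alpha\sin t'$ shows.

Fix the random seed of an algorithm with $N$ evaluations, and answer every query to $J$ by $z_0$. The resulting queries and output do not depend on $\theta$. Except with probability $\frac12(N+1)\sin^{d-3}\alpha$, the true resolvent sends all of them to $z_0$. In that event the true run is the same, and its output satisfies
$$\operatorname{res}(x)=\|x-z_0\|+\operatorname{dist}(x,V)\ge h>\varepsilon.$$
Averaging over the seed and letting $h\downarrow\varepsilon$ proves the bound.

**Step 4. The lower bound in (iii).** Put $k=2\lfloor d/4\rfloor\ge(d-3)/2$. Write $\mathbb R^d=V\oplus\mathbb R^k$, take $A=P_V$, and let $R:V\to\mathbb R^k$ select $k$ coordinates. Apply Lemma 2.3 with $B=\varepsilon_*UR$ and $b=\varepsilon_*e$, where $e$ is a fixed unit vector and $U$ is a Haar-distributed orthogonal matrix. Then $\Gamma$ contains a unit vector, and
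$$\operatorname{res}(v,w)\ge\|b-Bv\|=\varepsilon_*\|e-URv\|.$$

A query reveals only one product of $U$ with a vector. Count the output as one more query. We may assume that $N+1\le k$ and, by Gram–Schmidt, that the queried vectors $v_1,\dots,v_{N+1}\in\mathbb R^k$ are orthonormal. Given the past, $Uv_i$ is uniform on the unit sphere orthogonal to the earlier images. So the images form a uniformly distributed frame, and
$$\mathbb E\sum_i\langle Uv_i,e\rangle^2=\frac{N+1}k.$$
Success requires the sum to be at least $1-\varepsilon^2/\varepsilon_*^2$. Markov's inequality gives the bound.

The upper bound in (iii) follows from Lemma 2.1 and the next theorem, applied to $J$ and $A$ with $F=0$ and accuracy $\min\{\varepsilon/2,1\}$. □

**Theorem 3.2** *For $1\le i\le m$, let $T_i:\mathbb R^d\to\mathbb R^d$ be nonexpansive for $\|\cdot\|_{M_i}$, where $I\preceq M_i\preceq\chi I$. The number $\chi$ is known and the matrices are not. Suppose that $\Gamma=\bigcap_i\operatorname{Fix}T_i$ meets $\mathbb B$. Let $F$ be monotone with $\|F\|\le1$ on $2\mathbb B$, and let $0<\varepsilon\le1$.*

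*There is a randomized algorithm that makes $\operatorname{poly}(d,m,\chi,1/\varepsilon)$ evaluations of $T_1,\dots,T_m,F$ and, with probability at least $2/3$, returns $\bar x\in2\mathbb B$ satisfying*
$$\max_i\|\bar x-T_i\bar x\|\le\varepsilon,\qquad\langle Fu,\bar x-u\rangle\le\varepsilon\quad\text{for all }u\in\Gamma\cap\mathbb B.$$

*Proof* For a sufficiently large absolute constant $c_0$, put
$$n=\lceil c_0md^3\chi/\varepsilon\rceil,\qquad q=n^{25},\qquad\tau=q^{-d-1}.$$
"Polynomial" will mean bounded by a fixed power of $n$.

Steps 1–6 construct a Euclidean separation procedure for one mapping $T=T_i$. Write $M=M_i$ and $G=I-T$. Then
$$\langle M(Gx-Gy),x-y\rangle\ge0,\qquad\|Gx-Gy\|\le2\sqrt\chi\,\|x-y\|.$$
The compact convex sets
$$Z_j=\operatorname{conv}\{y:\ \|y\|\le n^2,\ \|Gy\|\le\tau^{4(j+1)}\},\qquad j\ge0,$$
decrease with $j$ and contain $\operatorname{Fix}T\cap\mathbb B$.

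**Step 1. Approximate projections in the unknown norm.** We show that, for $\|u\|\le3n$ and $j\le nq+1$, polynomially many evaluations produce a point $y=Q_ju$ with
$$\|y\|\le n^2,\qquad\|Gy\|\le\tau^{4(j+1)},\qquad\langle M(u-y),z-y\rangle\le\tau^2\quad(z\in Z_{j+1}).\tag{3.2}$$

Put $\lambda=n^3\tau^{-4(j+1)}$ and $\Phi(y)=y-u+\lambda Gy$. The zero $y_*$ of $\Phi$ is the fixed point of the $\|\cdot\|_M$-contraction $y\mapsto(u+\lambda Ty)/(1+\lambda)$. It satisfies $\|y_*-p\|_M\le\|u-p\|_M$ for $p\in\operatorname{Fix}T$, so $\|y_*\|\le n^2/2$. With $\Lambda=1+2\lambda\sqrt\chi$, we have
$$\langle\Phi(y),M(y-y_*)\rangle\ge\|y-y_*\|_M^2\ge\Lambda^{-2}\|\Phi(y)\|^2.\tag{3.3}$$

We localize the pair $(M,My_*)$ in the convex body
$$\{(E,z):\ E=E^{\mathsf T},\ \tfrac12I\preceq E\preceq2\chi I,\ \|z\|\le n^3\},$$
using the Frobenius norm on matrices. At the current centroid $(\bar E,\bar z)$, evaluate $\Phi$ at $y=\bar E^{-1}\bar z$. Stop if $\|\Phi(y)\|\le\tau^3$. Otherwise keep the half-space
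$$\langle\Phi(y),Ey-z\rangle\ge0.$$
This functional of $(E,z)$ vanishes at the centroid and has norm at most $3n^3\|\Phi(y)\|$. By (3.3), the ball of radius $\tau^3/(3n^3\Lambda^2)$ about $(M,My_*)$ survives every cut. Lemma 2.4 forces a stop after $O(d^2\log(n\Lambda/\tau))$ evaluations, which is polynomial.

At the stop, (3.3) gives $\|y-y_*\|\le\sqrt\chi\,\tau^3$. The first two bounds in (3.2) follow. If $z$ is one of the points generating $Z_{j+1}$, monotonicity gives
$$\langle M(u-y),z-y\rangle\le\langle M(\lambda Gz-\Phi(y)),z-y\rangle\le2\chi n^2(n^3\tau^4+\tau^3)\le\tau^2.$$
The left side is affine in $z$, so (3.2) holds.

Expanding $\|u-z\|_M^2$ now gives, for $z\in Z_{j+1}$,
$$\|u-y\|_M^2+\|y-z\|_M^2\le\chi\|u-z\|^2+2\tau^2.\tag{3.4}$$
In particular, taking $j=0$,
$$\|Gu\|\le2\chi\operatorname{dist}(u,Z_1)+n\tau\qquad(\|u\|\le3n).\tag{3.5}$$

**Step 2. Rounds.** We learn the shape of the sets $Z_j$ in rounds. In round $k\le n$, put
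$$j_0=(n-k)q+1,\qquad R=\sqrt\chi+2k.$$
The round starts with points $y_0,\dots,y_{k-1}\in Z_{j_0+q}\cap R\mathbb B$. For the first round, take $y_0=Q_{nq+1}0$; its norm is at most $\sqrt\chi+2\tau$ by (3.4).

Let $c$ be the mean of the points, and put
$$\Sigma=\sum_{l=1}^{k-1}(y_l-y_0)(y_l-y_0)^{\mathsf T}.$$
The set $\Sigma^{1/2}\mathbb B$ consists of the sums $\sum\alpha_l(y_l-y_0)$ with $\sum\alpha_l^2\le1$. Hence $c-y_0\in\Sigma^{1/2}\mathbb B$ and
$$c+n^{-2}\Sigma^{1/2}\mathbb B\subset\operatorname{conv}\{y_0,\dots,y_{k-1}\}.\tag{3.6}$$

Call $y$ *new* if $y-y_0\notin(\Sigma+\tau^2I)^{1/2}\mathbb B$. Steps 3 and 5 may find a new point in $Z_{j_0}\cap(R+2)\mathbb B$. If they do, we append it and begin the next round.

Appending a new point at least doubles $\det(\Sigma+\tau^2I)$. This determinant starts at $\tau^{2d}$ and is at most $n^{4d}$. Thus
$$k\le1+d(50d+54)\log_2n<n,$$
and some round ends without finding a new point.

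Within a round, one of the $d+1$ intervals $(q^{-l-1},q^{-l})$, $0\le l\le d$, contains no eigenvalue of $\Sigma^{1/2}$. Write it as $(\rho,q\rho)$, so that $\tau\le\rho\le1/q$. Let $L$ be spanned by the eigenvectors with eigenvalue at least $q\rho$, and let $P^\perp=I-P_L$. Inverting $\Sigma$ on $L$ only, define
$$\Pi x=\Sigma^{-1/2}P_L(x-c),\qquad u(\zeta)=c+\Sigma^{1/2}\zeta\quad(\zeta\in L).$$
The mapping $\Pi$ is $(q\rho)^{-1}$-Lipschitz. Any point $y$ that is not new satisfies
$$\|P^\perp(y-c)\|\le3\rho,\qquad\|\Pi y\|\le3.\tag{3.7}$$

**Step 3. The directions orthogonal to $L$.** Let $e$ run through an orthonormal basis of $L^\perp$ and its negatives. Compute $y=Q_{j_0}(c+n\rho e)$. By (3.4) with $z=c$, each answer is within distance $1$ of $c$. If one is new, begin the next round. Otherwise we claim that
$$z\in Z_{j_0+1},\ \|\Pi z\|\le n\quad\Longrightarrow\quad\|P^\perp(z-c)\|\le2n^6\rho.\tag{3.8}$$

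Put $g_e=c+n\rho e-y$. By (3.4), $\|g_e\|_M^2+\|y-c\|_M^2\le n^3\rho^2$. Together with (3.2), this gives
$$\langle Mg_e,z'-c\rangle\le n^3\rho^2\qquad(z'\in Z_{j_0+1}).\tag{3.9}$$
Testing (3.9) on the set (3.6) yields $\|P_LMg_e\|\le n^5\rho/q$.

Take $z$ as in (3.8). By (3.6), the point $c-n^{-3}P_L(z-c)$ lies in $Z_{j_0+1}$. A convex combination of this point and $z$ is $c+w$, where
$$w=\frac{P^\perp(z-c)}{n^3+1}.$$
Let $\ell$ be the $M$-orthogonal projection of $w$ onto $L$, and put $h=M(w-\ell)$. Then $h\in L^\perp$, $\|h\|\ge\|w\|$ and $\|\ell\|\le\sqrt\chi\|w\|$. Choose $e$ with $\langle e,h\rangle\ge\|h\|/\sqrt d$. By (3.7),
$$\langle Mg_e,w\rangle=\langle g_e,h\rangle+\langle Mg_e,\ell\rangle\ge\Big(\frac n{\sqrt d}-3-\frac{n^6}q\Big)\rho\|w\|\ge\rho\|w\|.$$
Now (3.9) gives $\|w\|\le n^3\rho$, which proves (3.8).

**Step 4. A convex function that can be evaluated.** Define the known set
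$$X=\{\zeta\in L:\ \|\zeta\|\le n,\ \|u(\zeta)\|\le R+1\}.$$
For $j_0\le j\le j_0+q$, let $\gamma_j$ be the Minkowski gauge of $D_j=X\cap\Pi(Z_j)$. By (3.6), each $D_j$ contains the ball of radius $n^{-2}$ in $L$. Thus the gauges are convex and $n^2$-Lipschitz, and they increase with $j$. Put
$$f=\frac1q\sum_{j=j_0+1}^{j_0+q}\gamma_j.$$
Then $f(\zeta)\le1$ implies $\zeta\in D_{j_0+1}$. We average over the levels because the errors made at consecutive levels will telescope.

Say that level $j$ *accepts* $\zeta\in X$ if $\|u(\zeta)-Q_ju(\zeta)\|\le n^7\rho$. By (3.4) and (3.8), it accepts every point of $D_{j+1}$. Conversely, an accepted point is within distance $n^7/q$ of $\Pi(Z_j)$, so it satisfies $\gamma_j(\zeta)\le1+n^9/q$.

For a unit vector $\zeta\in L$, test all points $t\zeta\in X$ with $t\in\{1/q,2/q,\dots\}$. Let $t_j$ be the largest value accepted at level $j$. The preceding facts give
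$$\gamma_j(\zeta)-\frac{n^{11}}q\le\frac1{t_j}\le\gamma_{j+1}(\zeta)+\frac{2n^4}q.$$
Average over $j_0\le j<j_0+q$. The averages of $\gamma_j(\zeta)$ and $\gamma_{j+1}(\zeta)$ differ by at most $n^2/q$. By homogeneity, we can therefore evaluate $f$ at any $\zeta\in L$, with error at most $n^{-13}\|\zeta\|$, at polynomial cost.

Put $\delta=n^{-2}$. We next construct a test for points with $\|\zeta\|\le2n$. It either *passes* $\zeta$, in which case $f(\zeta)\le1+4\delta$, or returns $s\in L$ with
$$\|s\|\le2n^2,\qquad\langle s,\zeta-\zeta'\rangle\ge\delta\quad\text{whenever }f(\zeta')\le1.\tag{3.10}$$

Pass $\zeta$ if the computed value of $f$ is at most $1+3\delta$. Otherwise $f(\zeta)>1+2\delta$. Let $\bar f$ be the average of $f$ over centered coordinate cubes in $L$ of half-side $n^{-6}$. It is convex and differentiable, and $f\le\bar f\le f+n^{-3}$.

Each partial derivative of $\bar f$ is the mean of a difference quotient of $f$ between opposite faces of the cube. Such a quotient is bounded by $n^2$ and can be evaluated with error at most $3n^{-6}$. By Hoeffding's inequality, $n^{15}$ samples per coordinate give a vector $s$ with $\|s-\nabla\bar f(\zeta)\|\le n^{-4}$, except with probability $2de^{-n/8}$. If $f(\zeta')\le1$, then $\|\zeta-\zeta'\|\le3n$, and convexity gives
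$$\langle s,\zeta-\zeta'\rangle\ge2\delta-4n^{-3}\ge\delta.$$

The whole algorithm uses this test polynomially many times. For large $c_0$, all the estimates are accurate with probability at least $2/3$. We work on this event, and abort any run that exceeds the polynomial budget valid on it.

**Step 5. The directions in $L$.** Let $e$ run through an orthonormal basis of $L$ and its negatives. Whenever $X_e=\{\zeta\in X:\langle\zeta,e\rangle\ge8\}$ is nonempty, start in $X_e$ and iterate
$$\zeta\leftarrow P_{X_e}\big(\zeta-\delta s/\|s\|^2\big)$$
until the test passes or $n^{11}$ steps have been made. By (3.10), each step lowers the squared distance to every point of $X_e\cap\{f\le1\}$ by at least $n^{-8}/4$. If this set is nonempty, the test must therefore pass.

If some $\zeta\in X_e$ passes, then $f(\zeta/2)\le1$, so level $j_0$ accepts $\zeta/2$. The point $y=Q_{j_0}u(\zeta/2)$ then satisfies $\|y\|\le R+2$ and $\|\Pi y\|>3$. It is new by (3.7), and we begin the next round.

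In the final round none of these tests passes. We claim that, in this round,
$$\|\Pi p\|\le n,\quad f(\Pi p)\le1,\quad\|P^\perp(p-c)\|\le2n^6\rho\qquad(p\in\operatorname{Fix}T\cap\mathbb B).\tag{3.11}$$
Let $p'\in[c,p]$ satisfy $\|\Pi p'\|\le n$. Then $p'\in Z_{j_0+q}\cap R\mathbb B$, and (3.8) shows that $\Pi p'\in X$. Hence $f(\Pi p')\le1$. If $\|\Pi p\|>n$, we could choose $p'$ with $\|\Pi p'\|=n$. Then $\Pi p'$ would lie in some $X_e$, and a test would have passed. So we may take $p'=p$, and (3.11) follows.

**Step 6. Separation.** Keep the data of the final round. Given $x\in2\mathbb B$, we either find a unit vector $a$ with
$$\langle a,x-p\rangle\ge\tau\qquad(p\in\operatorname{Fix}T\cap\mathbb B),\tag{3.12}$$
or certify that $\operatorname{dist}(x,Z_1)\le13/n$.

If $\|P^\perp(x-c)\|>3n^6\rho$, normalize $P^\perp(x-c)$ and use (3.11). Otherwise take $s=\Pi x/\|\Pi x\|$ when $\|\Pi x\|>2n$, and apply the test to $\Pi x$ when $\|\Pi x\|\le2n$. Whenever a vector $s$ is obtained,
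$$\langle\Sigma^{-1/2}s,x-p\rangle\ge n^{-2},\qquad\|\Sigma^{-1/2}s\|\le\frac{2n^2}{q\rho}.$$
Normalizing gives (3.12).

If the test passes, then $\Pi x/(1+4\delta)\in D_{j_0+1}$. Write this point as $\Pi z$ with $z\in Z_{j_0+1}\subset Z_1$. By (3.8),
$$\|x-z\|\le4\delta\|x-c\|+5n^6\rho\le13/n.$$

**Step 7. The variational inequality.** Prepare the procedure of Step 6 for every $T_i$. Starting from $2\mathbb B$, cut repeatedly through the current centroid $x$. If some procedure returns $a$, keep $\{u:\langle a,x-u\rangle\ge0\}$. Otherwise record $x$ and keep $\{u:\langle Fx,x-u\rangle\ge0\}$. If $Fx=0$ at a recorded point, return that point; it has the required properties by monotonicity and (3.5).

By Lemma 2.4, after $O(d\log(1/\tau))$ cuts the remaining body contains no ball of radius $\tau$. Let $Y$ be the set of $u\in\mathbb B$ satisfying $\langle a,x-u\rangle\ge\tau$ for all the separating pairs $(x,a)$ used. This is a known compact convex set containing $\Gamma\cap\mathbb B$.

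For $u\in Y$, the ball $u+\tau\mathbb B$ survives all the separating cuts. It must therefore be cut at some recorded point $x_l$, which gives $\langle Fx_l,x_l-u\rangle\le\tau$. By the minimax theorem, there are convex weights $\alpha_l$, determined by the known data, such that
$$\sum_l\alpha_l\langle Fx_l,x_l-u\rangle\le\tau\qquad(u\in Y).$$
Return $\bar x=\sum_l\alpha_lx_l$. Monotonicity gives $\langle Fu,\bar x-u\rangle\le\tau\le\varepsilon$ on $Y$. For each mapping, convexity of $Z_1$ gives $\operatorname{dist}(\bar x,Z_1)\le13/n$. By (3.5), $\|\bar x-T_i\bar x\|\le26\chi/n+n\tau\le\varepsilon$. □

Our last theorem places no limit on the total number of evaluations. An algorithm now produces an infinite sequence of outputs, with finitely many evaluations between consecutive outputs.

**Theorem 3.3** *Let $H$ be infinite-dimensional, and let $F:H\to H$ be a given strongly monotone Lipschitz operator. The following are equivalent.*

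(i) *$\sigma=\nu$.*

(ii) *Some deterministic algorithm converges strongly to the solution of* (1.1) *for all admissible data.*

(iii) *Some deterministic algorithm converges weakly to a point of $\Gamma$ for all admissible data with a quadratic kernel, an affine set $C$, $\Theta=0$, $\varphi=0$ and a linear semigroup.*

*Proof* **Step 1. Sufficiency of $\sigma=\nu$.** In this case $K'-\sigma I$ is constant, so $J$ is firmly nonexpansive. If $AJx=x$ and $p\in\Gamma$, then
$$\|x-p\|^2\le\|Jx-p\|^2\le\|x-p\|^2-\|x-Jx\|^2.$$
Hence $\operatorname{Fix}(AJ)=\Gamma$ by Lemma 2.2, and Lemma 2.6 gives (ii). Clearly (ii) implies (iii).

**Step 2. Operators associated with trees.** Suppose that $\sigma<\nu$ and that an algorithm as in (iii) exists. Write $H=V\oplus W$ with both summands infinite-dimensional, and fix the semigroup of Lemma 2.2. Choose orthogonal vectors $b_0,b_1,\ldots\in W$ with $\|b_k\|=4^{-k-1}\varepsilon_*$. We use Lemma 2.3 with $b=b_0$, so that
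$$\Gamma=\{(v,0):Bv=b_0\}.$$

By repeating outputs or adding queries, we may assume that one output follows each query to $J$. Let $v_i$ be the $V$-component of query $i\ge1$. When this query is posed, choose a unit vector $e_i\in V$ orthogonal to $v_1,\dots,v_i$ and to $e_1,\dots,e_{i-1}$. Also add a vertex $i$ to a tree rooted at $0$, with a parent $i^-<i$ and an edge length $a_i\ge2^{-i^-}$. No vertex will have more than two children. Define
$$Bv=\sum_{i\ge1}\frac{\langle v,e_i\rangle}{a_i}\,(b_{i^-}-b_i).$$

The value $Bv_i$ involves only the vertices before $i$, so later choices never change an answer. Moreover,
$$\|B\|^2\le\sum_i\|Be_i\|^2\le2\sum_{k\ge0}\big(2^{-k-1}\varepsilon_*\big)^2<\varepsilon_*^2.$$

Suppose that the tree consists of one infinite path from the root, with square-summable edge lengths, and finite paths attached to it. Then $v=\sum a_ie_i$, summed along the infinite path, satisfies $Bv=b_0$ by telescoping. So the data are admissible.

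Conversely, let $Bv=b_0$. Comparing coefficients of the $b_k$ shows that the numbers $\langle v,e_i\rangle/a_i$ form a flow with unit outflow at the root, conserved at every other vertex. This flow vanishes on the finite paths. Consequently
$$\langle v,e_i\rangle=a_i\quad\text{for every edge of the infinite path}.\tag{3.13}$$

**Step 3. Forcing unbounded outputs.** We build the tree in stages. Stage $j$ starts from a vertex $s_j$ without children, where $s_1=0$.

Attach an edge of length $j+1$ to $s_j$. Continue from its endpoint along a path with lengths $a_i=2^{-i^-}$. If this continued forever, the data would be admissible, and by (3.13) every point of $\Gamma$ would have norm at least $j+1$. By (iii) and weak lower semicontinuity of the norm, some output during the stage therefore has norm greater than $j$.

End the path at that moment. Attach the next vertex to $s_j$ with length $2^{-s_j}$, call it $s_{j+1}$, and begin the next stage.

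The only infinite path of the final tree is $s_1,s_2,\ldots$, and its lengths are summable. The final data are therefore admissible, and they agree with every answer given. On these data the outputs are unbounded, so they do not converge weakly. This contradicts (iii). □

**Remark 3.4** The lower bounds depend on combining the two problems through black-box access. For $J$ alone, the usual Bregman inequality [5, 6] gives
$$\sum_k\|J^{k+1}x-J^kx\|^2\le\frac\nu\sigma\|x-p\|^2\qquad(p\in\Omega),$$
so every residual is reached at a cost independent of the dimension. The same holds for $A$ alone by (2.2).

If $K'$ can also be evaluated, the unit vector $e$ along $K'x-K'Jx$ satisfies $\langle e,x-p\rangle\ge\|x-Jx\|/\sqrt{1+\varepsilon_*^2}$ for $p\in\Omega$. Using it in Step 1 of Theorem 3.1 removes the threshold. To reach arbitrary accuracy at a dimension-free cost for all kernels with $\sigma<\nu$, a hybrid algorithm thus needs information beyond $J$, and $K'$ suffices.

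**Remark 3.5** We do not treat $\varepsilon=\varepsilon_*$ or determine the exact base of the exponential in Theorem 3.1(ii). The polynomial in Theorem 3.2 has high degree and counts evaluations only. Theorem 3.3 makes no assertion about randomized algorithms.
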